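# Generalizing Causal Effects from Randomized Trials without Shadow Variables: A Sharp Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Effect modifiers recorded in a randomized trial are often absent from the data on its target population. Li et al. (2025) recover the target average treatment effect (TATE) using shadow variables: common covariates that predict the missing ones but do not enter selection. We show that the TATE can be identified when no such variable exists. Let the missing covariates follow, in the trial, a nonparametric Gaussian or exponential-family regression with interactions of order $t$. Let the selection odds be any sum of functions of at most $s$ covariates, missing or not. If $s<t$, then for almost every regression function the whole target covariate distribution is identified, for all such mechanisms at once and for any number of missing covariates. If $s\ge t$, identification fails for every Gaussian regression. The correct imputation is given by a differential operator that depends on the trial alone. When an unknown set of $d+1$ shadow variables exists for $d$ missing covariates, generic bilinear terms in the regression already suffice. For effects polynomial in the missing covariates, a two-stage procedure with no variable selection attains a polynomial rate for the TATE and root-$n$ inference for a trimmed TATE.

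## 1. Introduction

A randomized controlled trial (RCT) measures an effect in its own participants. Carrying the result to another population requires adjustment for the effect modifiers whose distribution has changed (Cole & Stuart, 2010; Egami & Hartman, 2021). That adjustment is unavailable when one dataset omits some of them.

Li et al. (2025) address this problem with shadow variables. Their method, 2SDR, tests the common covariates until it finds one shadow variable per missing covariate, and then imputes. Three difficulties remain.

The first is existence. If the target pools several environments, each covariate may affect selection in one of them, and then none is a shadow variable. The second is selection: an invalid candidate can fit the observed data exactly and give the wrong effect. The third, raised by Li et al. as a limitation, is that the missing covariates may outnumber the common ones.

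We address all three by comparing two orders of interaction. Write $Z\in\mathbb R^p$ for the common covariates, $M\in\mathbb R^d$ for the missing ones, and $r(z)$ for the observable ratio of the target and trial densities of $Z$. Suppose that $M\mid Z\sim\mathcal N(\mu(Z),\Sigma)$ in the trial. If $\mu$ has generic interactions of higher order than the selection odds, then

$$\mathbb E_{\rm target}[M\mid Z]=\mu(Z)+\Sigma\,\frac{\mathcal Lr(Z)}{r(Z)}.$$

Here $\mathcal L$ is a vector of linear differential operators computed from $\mu$. The same $\mathcal L$ applies whichever covariates drive selection.

Our contributions are the following.

- We prove a sharp order condition for identification, with no exclusion restriction and no bound on $d$ (Theorem 3.5). Corollaries cover additive logistic selection and covariates missing from the trial.
- We show that generic bilinear terms make shadow variable selection sound. If some $d+1$ candidates are valid, any $d+1$ that fit the data give the correct TATE. Linear regressions admit no such guarantee without a majority of valid candidates (Theorem 3.10).
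- We prove the existence of a bridge function, which is usually assumed, and use it for estimation and inference (Theorem 4.2).

## 2. Preliminaries

### 2.1. Problem Formulation

Let $T$ be a binary treatment with potential outcomes $Y(0),Y(1)$. The covariates are $X=(Z,M)$, with $Z\in\Omega=(0,1)^p$ and $M\in\mathbb R^d$. Li et al. denote these by $\mathbf X^c$ and $\mathbf X^m$. Let $P$ and $Q$ be the laws of $X$ in the trial and the target.

We mainly study their Setting 1, where the trial records $(X,T,Y)$ and the target records only $Z$. Corollary 3.9 treats Setting 2.

**Assumption 2.1. (Trial validity and transportability.)** In the trial, $Y=Y(T)$ and $T$ is randomized with known probability $e\in(0,1)$. The conditional effect $c(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ is the same in both populations and is integrable in both. The law $Q$ has a density $w$ with respect to $P$.

**Definition 2.2. (TATE.)** $\tau=\mathbb E_Q[c(X)]=\mathbb E_P[w(X)c(X)]$.

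By Bayes' rule, $w$ is proportional to the odds of belonging to the target. Define $\mathcal Eu(z)=\mathbb E_P[u(X)\mid Z=z]$. The data determine $P$, $c$ and $r=dQ_Z/dP_Z$, and they constrain $w$ only through

$$\mathcal Ew=r.\tag{1}$$

### 2.2. TATE Identifiability with Known Shadow Variables

The shadow exclusion for a subvector $Z_I$ says that $w$ does not depend on $Z_I$. Completeness says that $\mathcal E$ is injective on such functions. Together they make the solution of (1) unique (d'Haultfœuille, 2010; Miao et al., 2024; Li et al., 2025).

At the population level, a candidate $Z_I$ *passes the shadow test* if (1) has a nonnegative solution free of $Z_I$.

## 3. TATE Identifiability without Shadow Variables

**Assumption 3.1. (Regression model in the trial.)** Under $P$, the vector $Z$ has a density $f$ that is smooth and positive on $\overline\Omega$. Also $M\mid Z=z\sim F_{\mu(z)}$, where $\mu:\mathbb R^p\to\mathbb R^d$ is smooth and

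$$F_\theta(dm)=\exp\{\theta^\top\Sigma^{-1}m-\Psi(\theta)\}\,\nu(dm).$$

The matrix $\Sigma$ is positive definite, and the probability measure $\nu$ has all exponential moments. For each index set $H$, the law of $M_H$ under $F_\theta$ depends only on $\theta_H$.

This includes $F_\theta=\mathcal N(\theta,\Sigma)$ with arbitrary correlations. With $\Sigma=I$, it also includes conditionally independent coordinates, each an exponential tilt of its own base distribution. In Setting 1 the assumption concerns fully observed data.

**Definition 3.2. (Interaction order.)** For $D\subset\{1,\dots,p+d\}$, let $L(D)$ consist of the Borel functions on $\Omega\times\mathbb R^d$ that depend only on $x_D$ and satisfy $|u(z,m)|\le Ce^{C|m|}$ for some $C$. Put

$$\mathcal W_s=\sum_{|D|\le s}L(D).$$

Let $\mathcal M_t$ consist of the maps $\mu$ whose coordinates are sums of smooth functions of at most $t$ variables. A polynomial has *order* at most $s$ if each of its monomials involves at most $s$ variables.

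**Assumption 3.3. (Selection of order $s$.)** $w\in\mathcal W_s$.

For example, the target may be any mixture of unlabeled environments, each differing from the trial through its own unknown set of at most $s$ covariates. Every covariate may then affect selection. No smoothness of $w$ is required.

We next define the condition on $\mu$. The number of monomials in $k$ variables with degree at most $K$ and order at most $s$ is

$$N(k,s,K)=\sum_{i=0}^s\binom ki\binom Ki.$$

If $s<t\le p$, comparing degrees in $K$ shows that we can fix $K\ge1$ with

$$N(p,t,K)\ \ge\ N(p+d,s,K).\tag{2}$$

Let $\Xi$ be the space of $d$-tuples of polynomials in $y\in\mathbb R^p$ with degree at most $K$, order at most $t$ and no constant term. Let $\Pi$ be the space of polynomials in $(y,\eta)\in\mathbb R^{p+d}$ with degree at most $K$ and order at most $s$. For $\xi\in\Xi$, let $B(\xi)$ be the matrix, in monomial bases, of the map

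$$\Pi\ni U\ \longmapsto\ U(y,\xi(y))\ \text{ truncated at degree }K.$$

Its entries are polynomials in $\xi$. Let $\rho$ be its largest rank over $\Xi$, and let $\Delta(\xi)$ be the sum of the squares of its $\rho\times\rho$ minors.

**Definition 3.4. (Nondegeneracy.)** For $\mu\in\mathcal M_t$, let $\xi_z\in\Xi$ be the degree-$K$ Taylor polynomial of $y\mapsto\mu(z+y)-\mu(z)$. Put $\Delta_\mu(z)=\Delta(\xi_z)$ and $\Omega_0=\{z\in\Omega:\Delta_\mu(z)>0\}$. We call $\mu$ *nondegenerate* if $\Omega_0$ has full measure.

**Theorem 3.5. (Sharp order condition.)** *Let $s,d\ge1$ and $1\le t\le p$, and let Assumptions 2.1 and 3.1 hold.*

*(a) Suppose $s<t$. For every $\mu_0\in\mathcal M_t$ and Lebesgue-almost every $q\in\Xi$, the map $\mu=\mu_0+q$ is nondegenerate. Moreover, for some $\kappa>0$,*

$$\int_\Omega\Delta_\mu(z)^{-\kappa}\,dz<\infty.\tag{3}$$

*(b) Suppose $s<t$ and $\mu\in\mathcal M_t$ is nondegenerate. Then $\mathcal E$ is injective on $\mathcal W_s$, up to $P$-null sets. Hence $Q$ and $\tau$ are identified under Assumption 3.3. There are linear differential operators $\mathcal L=(\mathcal L_1,\dots,\mathcal L_d)^\top$ on $\Omega_0$, of order at most $K$ and determined by $\mu$, such that*

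$$\mathbb E_Q[M\mid Z]=\mathbb E_P[M\mid Z]+\Sigma\,\frac{\mathcal Lr(Z)}{r(Z)}\qquad Q\text{-a.s.}\tag{4}$$

*Derivatives are taken in the sense of distributions, and $\mathcal Lr$ is a bounded function.*

*(c) Suppose $s\ge t$ and $F_\theta$ is Gaussian. For every $\mu\in\mathcal M_t$, there are two target laws satisfying Assumption 3.3 with the same law of $Z$ and different means of $M_1$. For $c(x)=m_1$ they have different TATEs.*

*Proof.* We turn (1) into a question about functions on the graph of $\mu$, and then recover their derivatives across that graph.

**Step 1.** Reduction to the graph.

For $u\in L(D)$, define

$$\bar u(z,\theta)=\int u(z,m)\,F_\theta(dm),\qquad \Phi(z)=(z,\mu(z)).$$

Then $\mathcal Eu=\bar u\circ\Phi$. By Assumption 3.1, $\bar u$ depends only on the coordinates of $(z,\theta)$ indexed by $D$.

The function $e^{\Psi}\bar u(z,\cdot)$ is a Laplace transform of $u(z,\cdot)\nu$. Therefore $\bar u$ is real analytic in $\theta$, and its $\theta$-derivatives are bounded uniformly over $z\in\Omega$ and compact sets of $\theta$. Its Taylor series at any one $\theta$ determines $u(z,\cdot)$ up to $\nu$-null sets.

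It thus suffices to recover $(\partial_\theta^\alpha\bar w)\circ\Phi$, for all $\alpha$, from $r=\bar w\circ\Phi$.

**Step 2.** Derivatives across the graph from derivatives along it.

**Lemma 3.6.** *Under (2), there are polynomials $a_{j\gamma}$ on $\Xi$ with the following property. For every $\mu\in\mathcal M_t$ and every sum $U$ of smooth functions of at most $s$ coordinates,*

$$\Delta_\mu(z)\,(\partial_{\theta_j}U)(\Phi(z))=\sum_{|\gamma|\le K}a_{j\gamma}(\xi_z)\,\partial^\gamma(U\circ\Phi)(z).$$

The proof, in Appendix B, is a dimension count. If $U$ vanished on the graph while $\partial_{\theta_j}U\neq0$, then $U$ would implicitly define $\mu_j$. By (2), there are too few such $U$ to define a generic $\mu_j$.

On $\Omega_0$, set

$$\mathcal L_j=\Delta_\mu^{-1}\sum_\gamma a_{j\gamma}(\xi_z)\,\partial^\gamma,\qquad \mathcal L^\alpha=\mathcal L_1^{\alpha_1}\cdots\mathcal L_d^{\alpha_d}.$$

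Let $\mathcal U_s$ be the span of the Borel functions $U(z,\theta)$ that depend on at most $s$ coordinates, are smooth in $\theta$, and are locally bounded together with all their $\theta$-derivatives. The next lemma is proved in Appendix C.

**Lemma 3.7.** *For every $U\in\mathcal U_s$ and every $\alpha$, we have $\mathcal L^\alpha(U\circ\Phi)=(\partial_\theta^\alpha U)\circ\Phi$ as distributions on $\Omega_0$.*

**Step 3.** Proof of (b).

If $u\in\mathcal W_s$, then $\bar u\in\mathcal U_s$. Hence, for almost every $z$ and all $\alpha$ simultaneously,

$$\partial_\theta^\alpha\bar u(z,\mu(z))=\mathcal L^\alpha(\mathcal Eu)(z).\tag{5}$$

By Step 1, $\mathcal Eu$ determines $u$. Differentiating under the integral also gives

$$\Sigma\nabla_\theta\bar w(z,\mu(z))=\mathbb E_P[wM\mid Z=z]-r(z)\,\mathbb E_P[M\mid Z=z].$$

Dividing by $r(z)$ and using (5) proves (4).

**Step 4.** Proof of (a).

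The polynomial $\Delta$ is nonzero. Let $k$ be its degree and choose $\kappa>0$ with $\kappa k<1$. After a linear change of coordinates, $\Delta$ is a constant multiple of a monic polynomial of degree $k$ in the first coordinate. Factoring it in that coordinate and applying Hölder's inequality shows that $\Delta^{-\kappa}$ is locally integrable.

For fixed $z$, the map $q\mapsto\xi_z$ is affine. Its linear part, $q\mapsto q(z+\cdot)-q(z)$, is unipotent on $\Xi$, so the map preserves volume. It also sends bounded sets to bounded sets, uniformly in $z\in\Omega$. Thus $\Delta(\xi_z)^{-\kappa}$ is integrable over $\Omega\times\{|q|\le R\}$ for every $R$. Fubini's theorem gives (3) for almost every $q$, and (3) implies nondegeneracy.

**Step 5.** Proof of (c).

The function $h=m_1-\mu_1(z)$ belongs to $\mathcal W_s$ and satisfies $\mathcal Eh=0$. Take

$$w_\pm\propto1+\sup_\Omega|\mu_1|+|m_1|\pm h.$$

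Both functions are positive and lie in $\mathcal W_s$. They have the same normalizing constant and the same image under $\mathcal E$. Their means of $M_1$ differ because $\mathbb E_P[hM_1]=\Sigma_{11}>0$. $\square$

The same operators handle selection that is additive on the logit scale.

**Corollary 3.8. (Logistic selection.)** *Let $\mu$ be as in Theorem 3.5(b). Consider finite products $w=\prod_lu_l$ with $u_l>0$, with $u_l,1/u_l\in L(D_l)$, and with $|D_l|\le s$. Suppose the groups of missing covariates in different factors are independent under every $F_\theta$. Among such laws, $Q$ is identified without knowledge of the sets $D_l$, and (4) holds with $\mathcal L\log r$ in place of $\mathcal Lr/r$.*

*Proof.* Independence gives $\bar w=\prod_l\bar u_l$. Jensen's inequality applied to $1/u_l$ bounds each $\bar u_l$ locally away from zero, so $\log\bar w\in\mathcal U_s$. Lemma 3.7 recovers the Taylor series of $\log\bar w(z,\cdot)$ at $\mu(z)$ from $\log r$. Conclude as in Step 3. $\square$

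The independence requirement is automatic if only one factor involves $M$. When the coordinates of $M$ are conditionally independent, $s=1$ covers additive logistic selection on all covariates.

**Corollary 3.9. (Setting 2.)** *Suppose the target records $X$ and the trial records only $(Z,T,Y)$. Let $Q$ satisfy Assumption 3.1 with $\mu$ as in Theorem 3.5(b). Suppose $v=dP/dQ$ is positive, $v\in\mathcal W_{s_1}$, $c\in\mathcal W_{s_2}$ and $s_1+s_2\le s$. Then $c$ and $\tau$ are identified.*

*Proof.* The data determine $\mathbb E_Q[v\mid Z]=dP_Z/dQ_Z$. By randomization they also determine $\mathbb E_Q[vc\mid Z]=(dP_Z/dQ_Z)\,\mathbb E_P[c\mid Z]$. Both $v$ and $vc$ lie in $\mathcal W_s$, so injectivity identifies them and their ratio. $\square$

The Setting 2 argument of Li et al. reads potential-outcome distributions from the observational data. Corollary 3.9 uses no observational outcomes, so they may be arbitrarily confounded.

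We now return to shadow variable selection. If $d+1$ common covariates satisfy the shadow exclusion, then $w$ depends on one unknown set of $p-1$ covariates. Theorem 3.5 covers this case with $t=p$. Because only one set is involved, far less curvature is needed.

**Theorem 3.10. (Unknown shadow variables.)** *Let $p\ge2$, and let Assumptions 2.1 and 3.1 hold.*

*(a) Fix any smooth $\mu_0$. For almost every $q$ with coordinates in $\operatorname{span}\{1,z_i,z_iz_j:i\neq j\}$, the following holds for $\mu=\mu_0+q$. If $u\in L(D)$ and $v\in L(E)$, with $|D|,|E|\le p-1$ and $\mathcal Eu=\mathcal Ev$, then $u=v$ almost surely.*

*In particular, suppose some $d+1$ common covariates satisfy the shadow exclusion. Within the growth class of Definition 3.2, every set of $d+1$ candidates that passes the shadow test then yields the true $Q$ and $\tau$.*

*(b) Let $F_\theta$ be Gaussian and $\mu$ affine. For any disjoint sets $I,J$ of common covariates, there are two target laws with the same law of $Z$ and different means of $M_1$. One satisfies the shadow exclusion for $Z_I$ and the other for $Z_J$.*

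The proof, in Appendix D, uses Lie brackets of vector fields.

Finally, identification is not an artifact of the exponential family. Without Assumption 3.1 it remains generic in a topological sense, although we then obtain no formula or rate.

**Proposition 3.11.** *Among positive smooth densities on $[0,1]^{p+d}$, with the $C^\infty$ topology, those for which $\mathcal E$ is injective on $\mathcal W_{p-1}$ contain a dense $G_\delta$ set.*

The proof is in Appendix E.

## 4. Two-Stage TATE Estimation without Variable Selection

For a bounded weight $\chi$, put $\tau_\chi=\mathbb E_Q[\chi(Z)c(X)]$. The choice $\chi=1$ gives the TATE. A weight $\chi\in C_c^\infty(\Omega_0)$ gives a trimmed TATE, which can retain any fraction of the target below one.

Call $c$ *polynomial* if $c(z,m)=\sum_\alpha c_\alpha(z)m^\alpha$ is a finite sum with coefficients smooth on $\overline\Omega$.

**Lemma 4.1. (One bridge for all selection mechanisms.)** *Let $\mu$ be as in Theorem 3.5(b), let $c$ be polynomial, and let $\chi\in C_c^\infty(\Omega_0)$. There is $g\in C_c^\infty(\Omega_0)$ such that*

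$$\mathbb E_P[u(X)g(Z)]=\mathbb E_P[u(X)\chi(Z)c(X)]\quad\text{for all }u\in\mathcal W_s.$$

*Hence $\tau_\chi=\mathbb E_Q[g(Z)]$ for every target satisfying Assumption 3.3.*

The estimator relies only on the existence of $g$. It does not estimate $\mu$, $\Sigma$ or $\mathcal L$. For simplicity, split each dataset into two independent i.i.d. samples of size $n$. Put

$$\Gamma=\frac{TY}{e}-\frac{(1-T)Y}{1-e},\qquad\text{so that }\ \mathbb E[\Gamma\mid X]=c(X).$$

### 4.1. Stage I: Weights and Bridge

Let $\mathcal H$ and $\mathcal G$ be the reproducing kernel Hilbert spaces with kernels

$$k(x,x')=\sum_{|D|\le s}\prod_{j\in D}e^{-|x_j-x'_j|},\qquad \ell(z,z')=\prod_{j=1}^pe^{-|z_j-z'_j|}.$$

Define $A:\mathcal G\to\mathcal H$, $a\in\mathcal G$ and $b\in\mathcal H$ by

$$\langle u,Ag\rangle=\mathbb E_P[ug],\qquad\langle g,a\rangle=\mathbb E_Q[g],\qquad\langle u,b\rangle=\mathbb E_P[u\chi\Gamma].$$

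Using their empirical versions from the first samples, compute

$$\hat w=\arg\min_u\ \|\hat A^*u-\hat a\|^2+n^{-1/2}\|u\|^2,\qquad
\hat g=\arg\min_g\ \|\hat Ag-\hat b\|^2+n^{-1}\|g\|^2 .$$

Each problem reduces to an $n\times n$ linear system. The kernel $k$ is a sum of elementary symmetric polynomials and takes $O((p+d)s)$ operations to evaluate. No subsets are enumerated.

### 4.2. Stage II: TATE Estimation

With $\hat{\mathbb E}$ denoting averages over the second samples, define

$$\tilde\tau=\hat{\mathbb E}_P[\hat w\chi\Gamma],\qquad
\hat\tau=\hat{\mathbb E}_Q[\hat g]+\hat{\mathbb E}_P[\hat w(\chi\Gamma-\hat g)].$$

Let $\hat\sigma^2$ be the target sample variance of $\hat g$ plus the trial sample variance of $\hat w(\chi\Gamma-\hat g)$.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold, with $\mu$ as in Theorem 3.5(b). Suppose $w\in\mathcal H$ and $\mathbb E\Gamma^4<\infty$.*

*(a) For every $c$ and bounded $\chi$, we have $\tilde\tau\to\tau_\chi$ in probability.*

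*(b) If $c$ is polynomial, (3) holds and $\chi=1$, then $\tilde\tau-\tau=O_P(n^{-\beta})$ for some $\beta>0$.*

*(c) If $c$ is polynomial, $\chi\in C_c^\infty(\Omega_0)$ and $\mathbb E_P[w^2\chi^2\operatorname{Var}(\Gamma\mid X)]>0$, then $\hat\sigma=O_P(1)$ and*

$$\sqrt n\,(\hat\tau-\tau_\chi)/\hat\sigma\ \Rightarrow\ \mathcal N(0,1).$$

Lemma 4.1 and Theorem 4.2 are proved in Appendix F.

## 5. Worked Examples

### 5.1. Every Covariate Affects Selection

Let $p=3$, $d=1$ and

$$M=Z_1Z_2+Z_3+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2),$$

with $\varepsilon$ independent of $Z$. Take $w=u_0(M)+\sum_ju_j(Z_j)$ with bounded nonconstant components. No shadow variable exists.

Here $r=\bar u_0(z_1z_2+z_3)+\sum_ju_j(z_j)$. The operator

$$\mathcal L=\partial_1\partial_2-z_1\partial_1\partial_3$$

annihilates each $u_j(z_j)$ and gives $\mathcal Lr=\bar u_0'(\mu)$. Imputation by the trial regression alone therefore errs by $\sigma^2\mathcal Lr/r$.

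If $Z$ is instead standard normal on $\mathbb R^3$, no trimming is needed. Gaussian integration by parts gives $\mathcal L^*f/f=z_1z_2+z_3-z_1^2z_3$, and hence

$$\mathbb E_Q[M]=\mathbb E_Q\big[(1+\sigma^2)(Z_1Z_2+Z_3)-\sigma^2Z_1^2Z_3\big].$$

For $c(x)=m$, the TATE is thus the target average of one cubic polynomial, whatever the four selection functions are.

### 5.2. More Missing than Common Covariates

For $s=1$ and $t=2$, condition (2) reads $(K-1)\binom p2\ge2d$. With ten common covariates, second-order operators generically identify the joint target law of up to 22 missing covariates. With two common covariates, operators of order $2d+1$ do so for any $d$.

## 6. Conclusion

Exclusion restrictions can be replaced by an order condition: the regression of the missing covariates must have generic interactions of higher order than the selection odds. For Gaussian regressions this threshold is exact, and it does not depend on the number of missing covariates.

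The results have limits. Assumption 3.3 is substantive, and the imputation formula requires Assumption 3.1. Because identification comes from curvature, estimates may be imprecise when $\mu$ is close to a regression of order $s$. General interactions on the logit scale are not covered. We prove root-$n$ inference only for polynomial effects and trimmed populations, and we do not determine the optimal exponent in Theorem 4.2(b). We report no experiments.

## A. Related Work

**Shadow variables.** The nonparametric theory starts from a known exclusion restriction (d'Haultfœuille, 2010; Miao et al., 2024). Li, Miao and Tchetgen Tchetgen (2023) replace completeness with a bridge equation, and Chen et al. (2026) derive bounds without completeness. Both retain the exclusion. Wang et al. (2021) select an instrument within parametric propensity models. Miao et al. (2016) dispense with instruments for normal outcomes by restricting the form of the missingness mechanism. Our selection terms are arbitrary measurable functions of moderate growth.

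**Unknown exclusions.** Sparse joint shift treats a categorical label and one unknown set of shifted features (Chen et al., 2022; Tasche, 2023). Their rank conditions fail when two candidate sets cover all features. Linear models with invalid instruments use majority or plurality rules (Kang et al., 2016; Mei et al., 2026).

Sun et al. (2023) are closest in spirit: they avoid these rules by using high-order interactions among instruments, for a constant treatment effect. Yu et al. (2025) develop a proximal counterpart under assumed completeness and bridge conditions, with invalid proxies entering the outcome bridge additively. Escanciano et al. (2016) also use nonlinearity in place of exclusion. We know of no earlier sharp order condition, or imputation formula like (4), for unknown functions of arbitrarily many continuous missing covariates.

**Borrowed tools.** Counting Taylor coefficients of superpositions is the classical argument associated with Hilbert's thirteenth problem. Inverting a generic differential system by linear algebra on derivatives follows Gromov (1986, §2.3.8). Our notion of "almost every" is that of Hunt et al. (1992). The bracket condition is of Chow–Hörmander type (Hörmander, 1967), and (4) is analogous to Tweedie's formula (Efron, 2011). Proposition 3.11 is in the spirit of Andrews (2017). The estimator adapts kernel and debiased bridge methods (Ghassami et al., 2022; Bennett et al., 2023).

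## B. Proof of Lemma 3.6

For $U\in\Pi$, let $e_j(U)$ be the coefficient of the monomial $\eta_j$. Call $\xi$ *bad for $j$* if some $U\in\Pi$ has $B(\xi)U=0$ and $e_j(U)=1$.

**Step 1. The bad set is null.** Fix $j$ and all $\xi_i$ with $i\ne j$. A polynomial $U$ as above has zero constant term. It therefore lies in an affine space of dimension $N(p+d,s,K)-2$.

Write $U=\eta_j-V$. The equation $B(\xi)U=0$ says that

$$\xi_j(y)=V(y,\xi(y))\quad\text{through degree }K.$$

Every monomial of $V$ containing $\eta_j$ has degree at least two, and $\xi$ has no constant term. So the degree-$k$ part of the right side involves only parts of $\xi_j$ of degree below $k$. By induction on $k$, the coefficients of $\xi_j$ are polynomial functions of those of $U$.

The bad values of $\xi_j$ thus lie in a polynomial image of a space of dimension $N(p+d,s,K)-2$. The space of all $\xi_j$ has dimension $N(p,t,K)-1$, which is larger by (2). The image is therefore null. By Fubini's theorem, almost every $\xi$ is bad for no $j$.

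**Step 2. A polynomial identity.** For such $\xi$, the functional $e_j$ vanishes on $\ker B(\xi)$, so it lies in the row space of $B(\xi)$.

Let $B_{IJ}$ be a $\rho\times\rho$ submatrix whose determinant is not identically zero. Wherever that determinant is nonzero, the rows indexed by $I$ span the row space. Cramer's rule gives

$$\det(B_{IJ})\,e_j=(e_j)_J\operatorname{adj}(B_{IJ})\,B_{I\cdot}$$

for almost every $\xi$, and hence for all $\xi$ by continuity. Multiply by $\det(B_{IJ})$ and sum over $I,J$. This yields

$$\Delta(\xi)\,e_j=\lambda_j(\xi)^\top B(\xi)$$

for a vector $\lambda_j$ of polynomials.

**Step 3. Taylor expansion.** The degree-$K$ Taylor polynomial of $U(\Phi(z)+\cdot)$ belongs to $\Pi$. The matrix $B(\xi_z)$ sends it to the coefficients $\partial^\gamma(U\circ\Phi)(z)/\gamma!$. Applying Step 2 proves the lemma with $a_{j\gamma}=\lambda_{j\gamma}/\gamma!$. $\square$

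## C. Proof of Lemma 3.7

The space $\mathcal U_s$ is closed under $\partial_{\theta_j}$, so by induction it suffices to treat $|\alpha|=1$.

Let $U_\delta$ be the convolution of $U$ in $z$ with a product mollifier of width $\delta$. Over a slightly smaller cube, $U_\delta$ is a sum of smooth functions of at most $s$ coordinates. Lemma 3.6 gives

$$\mathcal L_j(U_\delta\circ\Phi)=(\partial_{\theta_j}U_\delta)\circ\Phi.$$

For each fixed $\theta$, we have $U_\delta(\cdot,\theta)\to U(\cdot,\theta)$ in $L^1_{\rm loc}$. These functions are locally Lipschitz in $\theta$, uniformly in $\delta$. Covering a compact set of $\theta$ by a finite net shows that the supremum of $|U_\delta-U|$ over that set also tends to zero in $L^1_{\rm loc}$.

Thus $U_\delta\circ\Phi\to U\circ\Phi$ in $L^1_{\rm loc}$, and the same holds for $\partial_{\theta_j}U$. The coefficients of $\mathcal L_j$ are smooth on $\Omega_0$, so the identity passes to the limit in distributions. $\square$

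## D. Proof of Theorem 3.10

For (a), enlarge $D$ and $E$ to size $p-1$. If they coincide, replace $(u,v)$ by $(u-v,0)$ and choose a different $E$. We may thus assume $D\ne E$. Put $S=D\cap E$ and $k=|D\setminus E|$, so that $|S|=p-1-k$.

Define a vector field on $\mathbb R^p$ by

$$V_D\varphi=\det\big[(\nabla\Phi_j)_{j\in D},\nabla\varphi\big],$$

and define $V_E$ likewise. Put $W_0=V_E$ and $W_{j+1}=[V_D,W_j]$. All these fields annihilate $\Phi_S$.

Call $z$ *good* if $V_D,W_0,\dots,W_{k-1}$ are linearly independent at $z$. At a good point, $\Phi_D$ and $\Phi_E$ are submersions, and the $k+1$ fields span $\ker d\Phi_S$.

**Step 1. Identification near a good point.** Let $h=\bar u\circ\Phi=\bar v\circ\Phi$ almost everywhere, and let $z^0\in\Omega$ be good.

Complete $\Phi_D$ to a chart near $z^0$. In this chart $h$ does not depend on the last coordinate, so $V_Dh=0$ as a distribution. Similarly $V_Eh=0$. Consequently $W_jh=0$ for all $j$.

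Now complete $\Phi_S$ to a chart. Each remaining coordinate derivative is a smooth combination of our fields, so it annihilates $h$. Hence $h=h_0(\Phi_S)$ almost everywhere near $z^0$, for some Borel function $h_0$.

Fubini's theorem in the first chart gives $\bar u(x_D)=h_0(x_S)$ for almost every $x_D$ near $\Phi_D(z^0)$. The same argument applies to $\bar v$. Thus $\bar u=\bar v$ almost everywhere on a neighborhood of $\Phi(z^0)$ in $\mathbb R^{p+d}$. By Step 1 of Theorem 3.5, $u(z,\cdot)=v(z,\cdot)$ for almost every $z$ near $z^0$.

The good set is open and is covered by countably many such neighborhoods. It remains to show that it has full measure.

**Step 2. A bilinear regression with a good point.** The set $D\cup E$ has $p+k-1$ indices, so at least $k-1$ of them refer to missing covariates. Choose a set $H$ of exactly $k-1$ such indices.

Assign to the other missing indices in $D\cup E$ the coordinates of $z$ not yet used. Then $(\Phi_j)_{j\in(D\cup E)\setminus H}$ is a permutation of $z$. Set $\Phi_j=0$ for missing indices outside $D\cup E$.

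Since $|H|=k-1$, we can label

$$D\setminus E=\{a_1,\dots,a_k\},\qquad E\setminus D=\{b_1,\dots,b_k\}$$

so that $a_1,b_1\notin H$ and no pair $\{a_i,b_i\}$ lies inside $H$. Exactly $|H\cap S|$ of the pairs with $i\ge2$ miss $H$. Give each of those pairs its own index $c_i\in H\cap S$.

Write $x=\Phi_{a_1}$, $y=\Phi_{b_1}$ and $\ell_i=1+x+iy$ for the integers $i=2,\dots,k$. Define the coordinates indexed by $H$ as follows:

$$\begin{cases}\Phi_{b_i}=\ell_i\Phi_{a_i}&\text{if }b_i\in H,\\ \Phi_{a_i}=\ell_i\Phi_{b_i}&\text{if }a_i\in H,\\ \Phi_{c_i}=\Phi_{b_i}-\ell_i\Phi_{a_i}&\text{otherwise.}\end{cases}$$

All these functions lie in the allowed span.

Let $z^*$ have $x=y=0$ and all other coordinates equal to one. Both $(\Phi_D,y)$ and $(\Phi_E,x)$ are charts at $z^*$, because the displayed equations can be solved smoothly for every coordinate of $z$.

On the level set of $\Phi_S$ through $z^*$, use the coordinates $x$, $y$ and $\eta_i=\log\Phi_{a_i}$. There $\log\Phi_{b_i}=\eta_i+\sigma_i\log\ell_i$ with $\sigma_i=\pm1$. The fields $V_D$ and $V_E$ are therefore nonvanishing smooth multiples of

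$$V=\partial_y,\qquad W=\partial_x-\sum_{i=2}^k\frac{\sigma_i}{\ell_i}\,\partial_{\eta_i}.$$

For $j\ge1$, the iterated bracket at $z^*$ is

$$\operatorname{ad}_V^jW=-j!\sum_{i=2}^k\sigma_i(-i)^j\,\partial_{\eta_i}.$$

By the Vandermonde determinant, the fields $V$ and $\operatorname{ad}_V^jW$, $0\le j<k$, are independent at $z^*$. By induction, $W_j$ is a nonvanishing multiple of $\operatorname{ad}_V^jW$ modulo $V$ and lower brackets. So $z^*$ is good.

**Step 3. Genericity.** Fix $z\in\Omega$. The allowed span is translation invariant, so Step 2 provides $q^*$ in that span for which $z$ is good.

Multiplying $\mu$ by a nonzero constant only rescales $V_D$ and $V_E$. Hence $z$ is good for $\mu_0+\lambda q^*$ exactly when it is good for $q^*+\mu_0/\lambda$. By continuity this holds for large $\lambda$.

The Gram determinant of the $k+1$ fields at $z$ is thus a nonzero polynomial in $q$. By Fubini's theorem, for almost every $q$, almost every $z$ is good. There are finitely many pairs $(D,E)$, which proves the uniqueness claim. The claim about the shadow test follows because excluding $d+1$ covariates leaves $p-1$.

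**Step 4. Proof of (b).** Write $M_1=\beta_0+\beta^\top Z+\varepsilon$, with $\varepsilon$ centered Gaussian and independent of $Z$. Take

$$w\propto\operatorname{expit}\Big(M_1-\sum_{j\notin I}\beta_jZ_j\Big),\qquad w'=\mathcal Ew.$$

The function $w$ is free of $Z_I$. Its argument equals $\beta_0+\beta_I^\top Z_I+\varepsilon$, so $w'$ depends only on $Z_I$ and is free of $Z_J$. We have $\mathcal Ew=\mathcal Ew'$. Finally, $\mathbb E_P[(w-w')M_1]=\mathbb E_P[w\varepsilon]>0$, because $w$ is strictly increasing in $\varepsilon$. $\square$

## E. Proof of Proposition 3.11

Let $\mathcal V$ be the closure of $\mathcal W_{p-1}$ in $L^2([0,1]^{p+d})$. For $v$ in a countable dense subset of $L^2$, let $\mathcal N_v$ be the set of densities $\pi$ for which some $h\in\mathcal V$ satisfies

$$\|h\|\le1,\qquad\langle h,v\rangle\ge1,\qquad\int\pi(z,m)h(z,m)\,dm=0\ \text{ a.e.}$$

Every density for which injectivity fails lies in some $\mathcal N_v$. Each $\mathcal N_v$ is closed, by weak compactness of the unit ball of $\mathcal V$.

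Polynomial densities are dense, so fix one, say $\pi$. Let $\varphi(z)=\prod_j\varphi_0(z_j)$, where $\varphi_0$ is a Legendre polynomial on $[0,1]$ of degree above $\deg\pi$. Every set of at most $p-1$ indices omits some $z_j$. Integrating over that coordinate shows that $\pi\varphi\perp\mathcal V$.

Since $\varphi\ne0$ almost everywhere, there is a smooth $\psi$ with $\|\varphi\psi-v\|<1$. For $\delta>0$ and any $h\in\mathcal V$ meeting the first two conditions,

$$\int(\pi+\delta\psi)\varphi h=\delta\langle\varphi\psi,h\rangle>0.$$

So the normalization of $\pi+\delta\psi$ lies outside $\mathcal N_v$ for all small $\delta>0$. Each $\mathcal N_v$ is therefore nowhere dense, and Baire's theorem finishes the proof. $\square$

## F. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Differentiation under the integral gives

$$\int u(z,m)\,m^\alpha F_\theta(dm)=e^{-\Psi}(\Sigma\nabla_\theta)^\alpha\big(e^{\Psi}\bar u\big).$$

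Hence $\mathcal E(uc)=\sum_\alpha h_\alpha\cdot(\partial_\theta^\alpha\bar u)\circ\Phi$, for finitely many smooth functions $h_\alpha$ that do not depend on $u$. Define

$$g=\frac1f\sum_\alpha(\mathcal L^\alpha)^*(\chi fh_\alpha),\tag{6}$$

where $*$ denotes the formal adjoint. Then $g\in C_c^\infty(\Omega_0)$. By (5), $\mathbb E_P[u\chi c]=\int fg\,\mathcal Eu=\mathbb E_P[ug]$. $\square$

**Proof of Theorem 4.2.** We have $A^*w=a$ and $\tau_\chi=\langle w,b\rangle$. The kernels are bounded, so $\hat A$, $\hat a$ and $\hat b$ are averages of square-integrable Hilbert space elements, using the Hilbert–Schmidt norm for $\hat A$. Therefore

$$\|\hat A-A\|+\|\hat a-a\|+\|\hat b-b\|=O_P(n^{-1/2}).\tag{7}$$

**Step 1. Consistency of the weights.** Note that $\mathcal H\subset\mathcal W_s$ and $C_c^\infty(\Omega)\subset\mathcal G$. If $A^*u=0$, then $\mathcal Eu=0$, so $u=0$ almost surely by Theorem 3.5. We may therefore replace $w$ by its projection onto $(\ker A^*)^\perp=\overline{\operatorname{ran}A}$.

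Comparing the first objective at $\hat w$ and at $w$, and using (7), gives

$$\|\hat w\|^2\le\|w\|^2+O_P(n^{-1/2}),\qquad\|A^*(\hat w-w)\|=O_P(n^{-1/4}).\tag{8}$$

Approximating $w$ by elements of $\operatorname{ran}A$ shows that $\langle\hat w-w,w\rangle=o_P(1)$. Hence

$$\|\hat w-w\|^2=\|\hat w\|^2-\|w\|^2-2\langle\hat w-w,w\rangle=o_P(1).$$

Since $\tilde\tau-\tau_\chi=\langle\hat w-w,b\rangle+O_P(n^{-1/2})$, part (a) follows.

**Step 2. Polynomial rate.** Let $\psi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put

$$\chi_\delta(z)=\psi(\Delta_\mu(z)/\delta)\prod_{j=1}^p\psi(z_j/\delta)\,\psi((1-z_j)/\delta).$$

Let $g_\delta$ be given by (6) with weight $\chi_\delta$. On the support of $\chi_\delta$ we have $\Delta_\mu\ge\delta$, and each derivative costs a bounded power of $1/\delta$. The norm of $\mathcal G$ is controlled by derivatives of order at most $p$. Thus $\|g_\delta\|\le C\delta^{-C}$.

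By (3) and Markov's inequality, $\{z\in\Omega:\chi_\delta(z)\ne1\}$ has volume $O(\delta^{\kappa'})$, where $\kappa'=\min(\kappa,1)$. The function $\mathcal E|c|$ is bounded, so Lemma 4.1 gives $\|b-Ag_\delta\|=O(\delta^{\kappa'})$. Using (8),

$$|\langle\hat w-w,b\rangle|=O_P\big(\delta^{\kappa'}+n^{-1/4}\delta^{-C}\big).$$

Taking $\delta$ to be a sufficiently small power of $1/n$ proves (b).

**Step 3. Asymptotic normality.** In case (c), Lemma 4.1 gives $b=Ag$ for some $g\in\mathcal G$. Comparing the second objective at $\hat g$ and at $g$ yields

$$\|\hat g\|=O_P(1),\qquad\|A\hat g-b\|=O_P(n^{-1/2}).$$

Conditionally on the first samples, the bias of $\hat\tau$ is

$$\langle w,A\hat g\rangle+\langle\hat w,b-A\hat g\rangle-\langle w,b\rangle=\langle\hat w-w,\ b-A\hat g\rangle=o_P(n^{-1/2}).$$

Its conditional variance is $\sigma_n^2/n$, where $\sigma_n^2=O_P(1)$ and

$$\sigma_n^2\ge\mathbb E_P[\hat w^2\chi^2\operatorname{Var}(\Gamma\mid X)].$$

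The right side converges in probability to a positive constant. The supremum norms of $\hat w$ and $\hat g$ are $O_P(1)$, so the summands have conditional fourth moments of order $O_P(1)$. The conditional Berry–Esseen theorem gives the normal limit with $\sigma_n$ in place of $\hat\sigma$. Chebyshev's inequality gives $\hat\sigma/\sigma_n\to1$ in probability, which proves (c). $\square$
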